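# RECOVERING AN UNKNOWN FUNCTION OF PAIRS OF OBSERVATIONS FROM ITS HISTOGRAM

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: U-statistics, interpoint distances, dyadic data, unlabeled reconstruction, Riemannian manifolds.

## ABSTRACT

A histogram of the values $g(X_i,X_j)$, taken over all pairs in a random sample, estimates a density on the line. That density says little about the function $g$ or about the space in which the observations lie. The histogram also keeps no record of which pair produced which value.

In this paper we show that the lost information is contained in the sampling noise of the histogram. The function, the observations and their distribution may all be unknown. We assume that the conditional densities have bounded variation, that different observations are separated by $g$, and that $g$ belongs to a known class of moderate entropy, such as a ball of sufficiently smooth functions. If the bin width is smaller than $1/n$ by a power of $\log n$, the counts alone determine all but a vanishing fraction of the table $(g(X_i,X_j))$, to within $o(1/n)$ and up to the numbering of the observations. Each bin may still hold nearly $n$ values. If the width is at least $(\log n)/n$, such recovery is impossible even when the function and the distribution are known. As one consequence, every closed connected Riemannian manifold can be estimated consistently from a single such histogram of distances between uniformly sampled points. The estimator uses exhaustive search, and no claim of computational efficiency is made.

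# 1. INTRODUCTION AND BACKGROUND

## 1.1 Introduction

Frees (1993, 1994) proposed estimating the density of a function of observations by smoothing its values over all subsets of a sample. His first example turns a map of redwood seedlings into a histogram of their mutual distances. The histogram is then read as a description of the map. It is natural to ask how much of the map it retains.

If the histogram is regarded only as an estimate of a density, it retains very little. For example, let $X_1,X_2$ be uniform on $[0,1]$, and let $|t|_*$ be the distance from $t$ to the nearest integer. Both $|X_1-X_2|_*$ and $|X_1+X_2|_*$ are uniform on $[0,1/2]$, even conditionally on $X_1$. Yet only the first function obeys the triangle inequality.

We show that a histogram with somewhat more than $n$ bins retains almost everything. This is not a special property of distances, and the analyst need not know which function was applied. Under the three assumptions of Section 3, the counts reveal which values came from a common observation. The function can then be estimated from the reassembled table.

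## 1.2 Background on Estimation and Reconstruction

Frees proved a root-$n$ central limit theorem for his estimate. His conditions include $nb_n\to\infty$, where $b_n$ is the bandwidth, and the existence of a conditional density given one observation. Giné and Mason (2007) obtained functional limit theorems. Cattaneo, Feng and Underwood (2024) developed uniform inference for dyadic data, where the function and the observations are latent. The target in this literature is the density.

A separate literature reconstructs points from unlabeled distances. Boutin and Kemper (2004) showed that a generic Euclidean configuration is determined by its exact distances. Gortler, Theran and Thurston (2019) allow an incomplete list, and Edidin and Suresh (2026) treat spheres. For noisy distances on a line or loop, Huang and Dokmanić (2021) give a locally convergent algorithm. Tsakiris (2024) showed that a generic matrix of low rank is determined, up to the natural symmetries, by the exact multiset of its entries. These arguments rest on known algebraic relations among the values. No such relations are available when the function is unknown and nonparametric.

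An unknown manifold can be reconstructed from noisy distances if one is told which pair each distance belongs to; see Fefferman, Ivanov, Lassas and Narayanan (2020). On the other hand, different shapes can have the same distribution of distances; see Mémoli and Needham (2022). We know of no earlier result that recovers an unknown nonparametric function, or an arbitrary closed Riemannian manifold, from an unlabeled sample of its values.

## 1.3 Tables and Histograms

Let $X_1,\dots,X_n$ be a random sample from a distribution $P$ on a standard Borel space $\Omega$, and let $X$ denote a further draw. Let $g$ be a symmetric measurable function on $\Omega^2$. The *table* is the array $Z_{ij}=g(X_i,X_j)$. We observe only the counts

$$N_k=\#\{i<j:\ kb_n\le Z_{ij}+\xi_{ij}<(k+1)b_n\},\qquad k\in\mathbb Z. \tag{1.1}$$

The measurement errors $\xi_{ij}$ are i.i.d. and independent of the sample. They may be zero, in which case (1.1) is, after scaling, Frees's simple histogram estimator evaluated on a grid.

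The numbering of the observations cannot be recovered. We therefore define the *agreement* of a symmetric table $Y$ with $Z$ as

$$\operatorname{agr}(Y,Z)=\max_\pi\frac1{n(n-1)}\#\Big\{a\ne c:\ |Y_{ac}-Z_{\pi(a)\pi(c)}|\le\frac1{n\log n}\Big\},$$

where $\pi$ ranges over permutations. Under the assumptions of Section 3, the attainable agreement passes from 0 to 1 as $b_n$ decreases through $1/n$, up to logarithmic factors.

The proof works with differences of adjacent counts, which remove the density and leave the noise. The difficulty is to exclude an unrelated table that happens to have the same noise. There are too many tables for a direct union bound. We show that any correlation between two tables is already visible in small random subtables, and these are few enough to enumerate. This forces individual rows of the two tables to overlap. A second enumeration shows that the overlaps come from a single permutation.

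Enumerating small witnesses is an idea borrowed from sample compression (Littlestone and Warmuth, 1986) and the container method (Kleitman and Winston, 1982).

Section 2 gives examples and defines the estimator. Its properties are stated in Section 3, and Section 4 concludes. The proofs are in the appendices.

# 2. MOTIVATING EXAMPLES AND THE RECONSTRUCTION ESTIMATOR

In each example, the constants that define the class are fixed. Appendix A verifies the assumptions of Section 3.

## 2.1 Point Patterns

Let $\Omega$ be a convex body in $\mathbb R^d$, let $P$ have a Lipschitz density on $\Omega$, and let $g(x,y)=|x-y|$. This is the redwood setting, with independent locations. It is the simplest case, because $g$ is known.

## 2.2 Distances in an Unknown Space

Separation may instead be measured by the length of a shortest route, so that the geometry itself is unknown. Let $\Omega$ be a closed connected manifold of dimension $d$, with a smooth reference metric. The true Riemannian metric is bounded in $C^{2d+3}$ and is at least a fixed positive multiple of the reference metric. Let $g$ be geodesic distance and $P$ normalized volume. Corollary 2 removes the need to know the manifold, its dimension or these bounds.

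## 2.3 Unknown Functions of Claims and Latent Variables

Suppose that the payment on two claims $x,y\in[0,1]$ is an unknown symmetric function $g(x,y)$. Assume that $g$ is bounded in $C^s$ for some $s>4$, that $\partial g/\partial x\ge c>0$, and that the claim density has bounded variation. The sum of two claims is one member of this class.

For a dyadic array with latent variables in $[0,1]^d$, assume instead that $g$ is bounded in $C^s$ with $s>4d$, that $P$ has a Lipschitz density on the cube, and that

$$|\nabla_yg(x,y)|\ge c,\qquad |\nabla_yg(x,y)-\nabla_yg(x',y)|\ge c|x-x'|. \tag{2.1}$$

This covers all small smooth symmetric perturbations of $\sum_k(1+x_k)(1+y_k)$. No assumption of low rank is made.

## 2.4 The Reconstruction Estimator

The assumptions of Section 3 supply constants $\gamma$ and $\alpha$, and finite lists $\mathcal L_\varepsilon$ of matrices that approximate the possible functions to within $\varepsilon$. Put

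$$L=\log n,\qquad \varepsilon=n^{-1-1/(2\alpha)},\qquad \kappa=L^{-100}.$$

Merge adjacent bins to obtain a working width $b$ such that $\beta=nb$ lies between $L^{-250/\gamma}$ and $2L^{-250/\gamma}$. Put $r=bL^{101/\gamma}$.

Call $[2kb,(2k+2)b)$ the $k$th *cell*. Let $\phi(t)$ be the $k$th coordinate vector of $\ell^2$ if $t$ lies in the left half of that cell, and its negative if $t$ lies in the right half. For a table $Y$, define

$$R_a(Y)=\sum_{c\ne a}\phi(Y_{ac}),\qquad W(Y)=\sum_aR_a(Y).$$

The vector $W_{\rm obs}=2\sum_{i<j}\phi(Z_{ij}+\xi_{ij})$ can be computed from the counts.

A *candidate* consists of a matrix $\tau\in\mathcal L_\varepsilon$ and $n$ of its indices $\lambda_1,\dots,\lambda_n$, not necessarily distinct. Indices of $\tau$ will be called *labels*. The candidate's table is $Y_{ac}=\tau(\lambda_a,\lambda_c)$. For labels $\mu,\mu'$, write $\rho_\tau(\mu,\mu')=\max_\lambda|\tau(\mu,\lambda)-\tau(\mu',\lambda)|$.

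A candidate is *regular* if it has the following properties.

- **R1.** For every label $\mu$, each interval of length $4b$ contains at most $L$ of the $n$ numbers $\tau(\mu,\lambda_c)$.
- **R2.** Each interval of length $4b$ contains at most $L\beta n$ off-diagonal entries of $Y$.
- **R3.** For all labels $\mu,\mu'$, at most $\kappa n$ pairs $c\ne c'$ satisfy $|\tau(\mu,\lambda_c)-\tau(\mu',\lambda_{c'})|\le4b$. If $\rho_\tau(\mu,\mu')>r$, this bound holds with the pairs $c=c'$ included.
- **R4.** $\|\sum_av_aR_a(Y)\|\le L^2\sqrt n\,\|v\|$ for all $v\in\mathbb R^n$.

The estimator $\hat Z$ is the table of a regular candidate that minimizes

$$\|W(Y)-W_{\rm obs}\|. \tag{2.2}$$

If there is no regular candidate, set $\hat Z=0$.

# 3. PROPERTIES OF THE RECONSTRUCTION ESTIMATE

A *model* is a family of triples $(\Omega,P,g)$. The following assumptions are to hold throughout the model, with fixed constants $M$, $0<\gamma\le1$ and $0<\alpha<1/2$.

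*Assumption* A1. We have $|g|\le M$. For every $x\in\Omega$, the variable $g(x,X)$ has a density $h_1(x,\cdot)$ whose total variation on $\mathbb R$ is at most $M$.

*Assumption* A2. Let $\rho(x,x')=\sup_y|g(x,y)-g(x',y)|$. For all $x,x'$ and $0<u<1$,

$$P\{|g(x,X)-g(x',X)|<u\,\rho(x,x')\}\le Mu^\gamma .$$

*Assumption* A3. For each $\varepsilon<1/2$ there is a list $\mathcal L_\varepsilon$ of at most $\exp(M\varepsilon^{-\alpha})$ symmetric matrices, each of order at most $\varepsilon^{-M}$, with the following property. For every triple in the model there are $\tau\in\mathcal L_\varepsilon$ and a measurable map $\ell$ from $\Omega$ onto the labels of $\tau$ such that

$$|g(x,y)-\tau(\ell(x),\ell(y))|\le\varepsilon\quad\text{for all }x,y.$$

We may and do take all listed entries in $[-M,M]$. The first result says that a regular table cannot imitate the noise of $Z$ without being a renumbering of most of $Z$.

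**Lemma.** Assume A1–A3, and let $\delta_n\to0$. There is a sequence $\delta_n'\to0$ such that, with probability tending to one uniformly over the model, every regular candidate with $\|W(Y)-W(Z)\|\le\delta_nn$ has $\operatorname{agr}(Y,Z)\ge1-\delta_n'$.

The main result follows.

**Theorem 1.** Assume A1–A3 and

$$\max(b_n,\ E|\xi_{12}|)\le\frac1{n(\log n)^{300/\gamma}}. \tag{3.1}$$

Then $\operatorname{agr}(\hat Z,Z)\to1$ in probability, uniformly over the model.

The power of $n$ in the bin width is the best possible for every triple in the model.

**Theorem 2.** Let $(\Omega,P,g)$ be known and satisfy A1. Suppose that there are no measurement errors and that $b_n\ge(\log n)/n$. Then $\operatorname{agr}(\tilde Z,Z)\to0$ in probability for every estimator $\tilde Z$ based on the counts.

*Remarks on the Assumptions:* A1 strengthens Frees's requirement that $h_1$ exist. A3 restricts the function but places no entropy condition on $P$. Some restriction on the function is needed, since every finite table can be interpolated by a smooth function.

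A2 says that two observations which look alike to a substantial part of the population look alike to all of it. To see its role, suppose that there are three types of observation. Let each observation of the first type carry two independent numbers, one used against the third type and one used otherwise. Shuffling the former numbers among these observations changes the table and leaves the histogram unchanged.

*Estimating the Function:* Since $\Omega$ is latent, the identifiable object is the law of the array $(g(X_i,X_j))$. The histogram estimates this law.

**Corollary 1.** Assume the conditions of Theorem 1. For some $k_n\to\infty$, a random principal subtable of $\hat Z$ of order $k_n$ can be coupled with the table of $k_n$ independent observations so that, with probability tending to one, all off-diagonal entries differ by at most $1/n$. Also, for each fixed $k$ and bounded continuous $F$, the average of $F$ over the ordered $k$-point subtables of $\hat Z$ converges in probability to

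$$E\,F\big((g(X_i,X_j))_{i<j\le k}\big).$$

*Illustration of the Theorem – Unknown Manifolds:* For geodesic distances, no model has to be specified in advance.

**Corollary 2.** Assume (3.1) with $\gamma=1/3$. There is a single randomized procedure that turns the counts into a finite metric space and has the following property. For every closed connected smooth Riemannian manifold, if the observations are uniform and $g$ is geodesic distance, the output converges to the manifold in probability in the Gromov–Hausdorff metric.

No genericity is required. Manifolds with symmetries are included, as are manifolds whose distribution of distances is shared by another.

# 4. SUMMARY AND CONCLUDING REMARKS

The scale $b_n=1/n$ enters Frees's theorem as the point at which the second-order term of a U-statistic ceases to be negligible. Under A1–A3, it is also, up to logarithms, the scale at which that term reveals the table. This holds even when the function is unknown.

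The results have several limits. They concern functions of two observations, and they leave a vanishing fraction of the entries unrecovered. The search in (2.2) takes exponential time. The powers of $\log n$ were chosen for convenience and give no guidance at practical sample sizes. Finally, Theorem 2 concerns the table at fine accuracy. It does not rule out learning features of $g$ from wider bins.

# APPENDIX A. VERIFICATION OF THE EXAMPLES

A bounded subset of $C^s$ in $q$ variables has uniform $\varepsilon$-entropy $O(\varepsilon^{-q/s})$ (Kolmogorov and Tikhomirov, 1959). Apply this to $g$ in Section 2.3. In Section 2.2 apply it to the metric tensor, noting that a uniform change of size $\varepsilon$ changes distances by $O(\varepsilon)$. Restricting the approximating functions to a fixed net of $\Omega$ gives A3. In Section 2.1 one matrix suffices. It remains to check A1 and A2.

*Section 2.1.* In polar coordinates about $x$, $h_1(x,t)$ is an integral over directions of functions of $t$ with uniformly bounded variation. This gives A1. Here $\rho(x,x')=|x-x'|$, and the event in A2 places $X$ within $Cu$ of the bisecting hyperplane. Thus A2 holds with $\gamma=1$.

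*Section 2.3.* For claims, A1 follows by a monotone change of variables. The event in A2 is empty for small $u$.

For latent variables, let $f$ be the density of $X$, and let $G$ be bounded in $C^2$ with $|\nabla G|\ge c$. The divergence theorem gives

$$|E\,\psi'(G(X))|=\Big|\int\nabla(\psi\circ G)\cdot\frac{f\,\nabla G}{|\nabla G|^2}\Big|\le C\|\psi\|_\infty$$

for smooth $\psi$. Hence $G(X)$ has a density of total variation at most $C$. By (2.1), we may take $G=g(x,\cdot)$, which gives A1. We may also take $G=\{g(x,\cdot)-g(x',\cdot)\}/|x-x'|$, which gives A2 with $\gamma=1$.

*Section 2.2.* Curvature, diameter and inverse volume are bounded over the class. So are the Lipschitz constants of the geodesic flow at bounded speeds and times. Along each geodesic from $x$, the polar Jacobian, cut off at the cut point, has bounded variation. This gives A1.

For A2, fix $x\ne x'$, so that $\rho=g(x,x')$, and let $B=\{y:|g(x,y)-g(x',y)|<u\rho\}$. We may assume that $u$ is small. For almost every $y$, the shortest geodesics from $y$ to $x$ and $x'$ are unique. Let $\vartheta(y)$ be the angle between them.

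Along a shortest geodesic from $x$, the function $g(x,\cdot)-g(x',\cdot)$ is nondecreasing, with derivative $1-\cos\vartheta$ almost everywhere in the polar coordinates. Integration gives $\int_B\vartheta^2\,dP\le Cu\rho$. Therefore

$$P(B\cap\{\vartheta>u^{1/3}\})\le Cu^{1/3}.$$

Now let $y\in B$ with $\vartheta(y)\le u^{1/3}$. Write $y=\exp_xv=\exp_{x'}v'$ along the shortest geodesics. By the Lipschitz property of the flow, $(x,v)$ and $(x',v')$ are within $Cu^{1/3}$ in the tangent bundle. In particular, $\rho\le Cu^{1/3}$. Let $e,e'$ be the initial and final unit tangents of a shortest geodesic from $x$ to $x'$. Semiconcavity of squared distance gives

$$g(x',y)^2\le g(x,y)^2-2\rho\langle v,e\rangle+C\rho^2,$$

$$g(x,y)^2\le g(x',y)^2+2\rho\langle v',e'\rangle+C\rho^2 .$$

Thus $\langle v,e\rangle\le Cu^{1/3}$ and $\langle v',e'\rangle\ge-Cu^{1/3}$. The two inner products differ by at most $Cu^{1/3}$, so $|\langle v,e\rangle|\le Cu^{1/3}$. Since $\exp_x$ has bounded Jacobian, these $y$ also have probability at most $Cu^{1/3}$. Hence A2 holds with $\gamma=1/3$. ■

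# APPENDIX B. PROOFS OF SECTION 3 PROPERTIES

Constants $C$ depend only on $M,\gamma,\alpha$. We take $n$ large, and all $o(\cdot)$ terms are uniform over the model and over candidates. Put $p=L^{-20}$. The number of labels is polynomial in $n$, and

$$\log|\mathcal L_\varepsilon|\le Mn^{\alpha+1/2}\le pn,\qquad nr\le2L^{-149}.$$

By A1, $h_1\le M$ and $\sum_kh_1(x,t+kb)\le b^{-1}+M$. Also $\int|h_1(x,t+b)-h_1(x,t)|\,dt\le Mb$. Consequently, for all $x$ and $e>0$,

$$\|E\,\phi(g(x,X))\|\le Mb,\qquad P\{\operatorname{dist}(g(x,X),b\mathbb Z)\le e\}\le Ce/b. \tag{B.1}$$

We use two published inequalities. First, independent centered random operators satisfy $E\|\sum D_j\|_q^2\le Cq\sum E\|D_j\|_q^2$ in the Schatten $q$-norm, for $q\ge2$ (Tomczak-Jaegermann, 1974). If their common domain has dimension $K$, taking $q=2+\log K$ gives

$$E\Big\|\sum D_j\Big\|^2\le C(1+\log K)\sum E\|D_j\|^2 \tag{B.2}$$

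in operator norm. Second, independent positive semidefinite $K\times K$ matrices of norm at most $B$ satisfy (Tropp, 2015, Theorem 5.1.1)

$$E\Big\|\sum A_j\Big\|\le2\Big\|\sum EA_j\Big\|+B\log K. \tag{B.3}$$

**Lemma B.1.** Hold some of $X_1,\dots,X_n$ fixed, and call the other indices free. Let $G(X)$ have density at most $M$. Let $T(z)\subset\mathbb R$ be a measurable family of sets of measure at most $e$. If $t\ge8Mn^2e$, then with probability at least $1-2\exp(-t)$, at most $2t$ free indices $j$ satisfy $G(X_j)\in T(X_{j'})$ for some $j'\ne j$.

PROOF: Reveal the fixed observations and then the free ones in increasing order. Each free index has conditional probability at most $Mne$ of hitting a set already revealed. The number of hits is dominated by a binomial variable of mean at most $t/8$, so it exceeds $t$ with probability at most $\exp(-t)$. Repeat in decreasing order. ■

Let $\tau_0$ and $\ell$ be supplied by A3 for the true triple. Let $Y^0$ be the table of the candidate with matrix $\tau_0$ and labels $\ell(X_i)$. Write $Q_i=R_i(Z)$. Define operators into $L^2(P)$ by

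$$(U_yv)(x)=\langle v,\phi(g(x,y))\rangle .$$

Only $O(1/b)$ coordinates of $v$ matter. By A1 and (B.1), $\|U_y\|^2\le2Mb$ and $\|EU_X\|\le Mb$.

**Lemma B.2.** With probability tending to one, the following hold.

(a) The candidate $Y^0$ is regular, and $\|W(Y^0)-W(Z)\|=o(n)$.

(b) Each cell contains at most $L$ entries of any row of $Z$, including its diagonal entry, and at most $L\beta n$ off-diagonal entries in all. The table $Z$ satisfies R4.

(c) There is a set of at most $\kappa n$ *exceptional* indices with this property. If $i,i'$ are not exceptional, at most $\kappa n$ pairs $(j,j')$ with $(i,j)\ne(i',j')$ put $Z_{ij}$ and $Z_{i'j'}$ in the same cell.

(d) $\|\sum_jU_{X_j}\|^2\le\beta L^2$.

(e) $\|W(Z)\|^2=(2+o(1))n^2$.

PROOF: *Counting.* Choose a point $\omega_\mu$ with $\ell(\omega_\mu)=\mu$ for each label $\mu$. The sequence $(\tau_0(\mu,\ell(X_j)))_j$ is within $\varepsilon$ of the i.i.d. sequence $(g(\omega_\mu,X_j))_j$. Each row of $Z$ is within $2\varepsilon$ of one of these i.i.d. sequences.

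A fixed interval of length $24b$ contains more than $L$ terms of such a sequence with probability at most $(24M\beta)^L$. By a union bound, with probability $1-O(n^{-5})$ no interval of length $12b$ contains more than $L$ terms, for any $\mu$. This gives R1 and its analogue for $Z$.

Fix an interval of length $10b$, and let $D_j$ count the $i<j$ for which $Z_{ij}$ lies in it. Given the earlier observations, $D_j$ has mean at most $10M\beta$. Hence $\exp\{\min(D_j,L)/L\}$ has conditional mean at most $1+20M\beta/L$. It follows that

$$\sum_j\min(D_j,L)\le20M\beta n+L^3$$

except with probability $\exp(-L^2)$. On the preceding event all $D_j\le L$. A union bound gives R2 and its analogue for $Z$.

For fixed $\mu,\mu'$, Lemma B.1 shows that at most $C\beta n$ indices $j$ have $g(\omega_\mu,X_j)$ within $5b$ of some $g(\omega_{\mu'},X_{j'})$ with $j'\ne j$. Each has at most $L$ such $j'$. If $\rho_{\tau_0}(\mu,\mu')>r$, then $\rho(\omega_\mu,\omega_{\mu'})>r/2$, because $\ell$ is onto. By A2, the number of such near equalities with $j=j'$ is then binomial with mean at most $Cn(b/r)^\gamma=C\kappa n/L$. The failure probabilities in both counts are smaller than every power of $n$, so R3 holds.

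Call $i$ exceptional if $\rho_{\tau_0}(\ell(X_i),\ell(X_{i'}))\le r$ for some $i'\ne i$. This implies $|g(X_i,y)-g(X_{i'},y)|\le2r$ at any fixed $y$. The expected number of exceptional indices is thus at most $4Mn^2r=o(\kappa n)$. Now R3 gives (c).

*Operator bounds.* By (B.2), for every index set $J$,

$$E\Big\|\sum_{j\in J}U_{X_j}\Big\|^2\le C\beta L. \tag{B.4}$$

Markov's inequality gives (d).

Let $\mathbf Q$ be the matrix with columns $Q_i$. For $J\subset\{1,\dots,n\}$, let $\mathbf Q^J$ have $i$th column $\sum_{j\in J}\phi(Z_{ij})$ when $i\notin J$, and zero otherwise. By the usual decoupling identity, $\mathbf Q$ is four times the average of $\mathbf Q^J$ over all $J$.

Given $(X_j)_{j\in J}$, the columns with $i\notin J$ are i.i.d. Their second moment matrix has norm $\|\sum_{j\in J}U_{X_j}\|^2$. Their squared lengths are at most $Ln$, except on an event of probability $O(n^{-5})$ determined by $(X_j)_{j\in J}$. On that event use $\|\mathbf Q^J\|^2\le n^3$. Then (B.3) and (B.4) give $E\|\mathbf Q^J\|^2\le CL^2n$. Thus $\|\mathbf Q\|\le L^2\sqrt n/2$ with probability tending to one.

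By (B.1), the expected number of pairs with $\phi(Y^0_{ij})\ne\phi(Z_{ij})$ is at most $Cn^2\varepsilon/b$. This is $O(n^{1-c})$ for some $c>0$. Hence $\|W(Y^0)-W(Z)\|=o(n)$ with probability tending to one. Each coordinate of $R_i(Y^0)-Q_i$ is at most $2L$ in size, so also $\sum_i\|R_i(Y^0)-Q_i\|^2=o(n)$. This gives R4 for $Y^0$, and completes (a) and (b).

*Length of $W(Z)$.* Expand $\|W(Z)\|^2$. Identical unordered pairs contribute $2n(n-1)$. Pairs sharing one index contribute $O(\kappa n^2)$, by R3. The rest is a sum of terms $\langle\phi(Z_{ij}),\phi(Z_{kl})\rangle$ with four distinct indices.

Such a term has second moment $O(b)$. By (B.1), its conditional expectation given two or three of its observations has second moment $O(b^3)$. Given at most one, the bound is $O(b^4)$. Grouping products of terms by their shared indices, the second moment of the sum is at most

$$C(n^4b+n^6b^3+n^8b^4)=o(n^4).$$

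This proves (e). ■

We now work on the event of Lemma B.2. For a regular candidate, write $R_a=R_a(Y)$ and

$$\Gamma_{ai}=\langle R_a,Q_i\rangle/n.$$

Call $a$ and $i$ *partners*, written $a\sim i$, if $\Gamma_{ai}>L^{-4}$. Since $\|R_a\|^2,\|Q_i\|^2\le Ln$, R4 for the two tables gives

$$\sum_a\Gamma_{ai}^2\le L^5,\qquad\sum_i\Gamma_{ai}^2\le L^5. \tag{B.5}$$

So every index has at most $L^{13}$ partners. In any row or column of $\Gamma$, the entries exceeding $L^{-4}$ in size have absolute sum at most $L^9$.

The next lemma is the main step. It says that correlation between the two noise vectors must be accounted for by partners.

**Lemma B.3.** With probability tending to one, every regular candidate with $\|W(Y)\|\le2n$ satisfies

$$\langle W(Y),W(Z)\rangle\le2n\sum_{a\sim i}\Gamma_{ai}+o(n^2).$$

PROOF: *Step 1: a bound for all subtables.* Put $\theta=p^2n/L^2$. Fix $\tau\in\mathcal L_\varepsilon$, index sets $S$ and $I$, and labels $(\lambda_a)_{a\in S}$. Define

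$$V=\sum_{a\ne c\in S}\phi(\tau(\lambda_a,\lambda_c)),\qquad F=\sum_{j\in I}U_{X_j}V,\qquad F_i=\sum_{j\in I\setminus\{i\}}\langle V,\phi(Z_{ij})\rangle .$$

Given $(X_j)_{j\in I}$, the variables $F_i=F(X_i)$ with $i\notin I$ are i.i.d. By (B.1), their mean is at most $Mb|I|\|V\|$ in size. Apply $e^u\le1+u+u^2$, valid for $u\le1$, to $u=\min(F_i,\theta)/\theta$. Markov's inequality shows that, except with probability $e^{-t}$,

$$\sum_{i=1}^n\min(F_i,\theta)\le M\beta|I|\|V\|+\frac n\theta\|F\|_{L^2(P)}^2+\theta(t+|I|). \tag{B.6}$$

Take $t=\log|\mathcal L_\varepsilon|+C_1L(|S|+|I|+1)$. If $C_1$ is large enough, the sum of $e^{-t}$ over all choices is $o(1)$. Thus (B.6) holds for all choices simultaneously, with probability tending to one.

*Step 2: averaging.* Fix such a sample and a candidate, which may depend on the sample. Choose $S$ and $I$ independently, including each index independently with probability $p$. Let $\sigma_a$ and $\sigma_j'$ be the respective indicators. Write $E_*$ for expectation over this choice only. We have

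$$V=p^2W(Y)+2p\sum_a(\sigma_a-p)R_a+V_2, \tag{B.7}$$

where $V_2=\sum_{a\ne c}(\sigma_a-p)(\sigma_c-p)\phi(Y_{ac})$. By orthogonality,

$$E_*\|V\|^2\le(4p^4+4p^3L+2p^2)n^2\le3p^2n^2.$$

By Lemma B.2(d),

$$E_*\|F\|_{L^2(P)}^2\le(p^2\beta L^2+2Mp\beta)E_*\|V\|^2\le Cp^3\beta n^2 .$$

The right side of (B.6) therefore has mean $O\{(\beta p^2+\beta pL^2+p^3/L)n^2\}$, which is $o(p^3n^2)$. Since $E_*\sum_iF_i=p^3\langle W(Y),W(Z)\rangle$, we obtain

$$p^3\langle W(Y),W(Z)\rangle\le\sum_iE_*(F_i-\theta)_++o(p^3n^2). \tag{B.8}$$

*Step 3: linearization.* Put $m_i=\sum_a\Gamma_{ai}$ and $B_i=pm_i+2\sum_a(\sigma_a-p)\Gamma_{ai}$. By (B.7),

$$F_i=p^2nB_i+p\langle V_2,Q_i\rangle+\sum_{j\ne i}(\sigma_j'-p)\langle V,\phi(Z_{ij})\rangle .$$

By R2, $E_*\langle V_2,Q_i\rangle^2\le2p^2L\beta n\|Q_i\|^2\le2p^2L^2\beta n^2$. By Lemma B.2(b), the second moments of the last term, summed over $i$, are at most $pL\beta n\,E_*\|V\|^2$. The Cauchy–Schwarz inequality gives

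$$\sum_iE_*|F_i-p^2nB_i|\le CL\sqrt\beta\,n^2=o(p^3n^2). \tag{B.9}$$

*Step 4: the excess.* Let $B_i'$ be the part of $2\sum_a(\sigma_a-p)\Gamma_{ai}$ coming from terms with $|\Gamma_{ai}|\le L^{-4}$. The other terms contribute at most $2\sum_{a:a\sim i}\sigma_a\Gamma_{ai}+2pL^9$. With $\eta=L^{-2}/3$, it follows that

$$(B_i-L^{-2})_+\le2\sum_{a:a\sim i}\sigma_a\Gamma_{ai}+(pm_i-\eta)_++(B_i'-\eta)_+ .$$

By R4 for $Z$, $\sum_im_i^2\le4L^4n$. Hence $\sum_i(pm_i-\eta)_+\le4p^2L^4n/\eta=o(pn)$.

By (B.5), $B_i'$ has variance at most $4pL^5$, and its summands are at most $2L^{-4}$ in size. Bernstein's inequality bounds the probability that $B_i'>\eta$ by $\exp(-cL^2)$. As $|B_i'|\le2n$, this term is negligible. Therefore

$$\sum_iE_*(B_i-L^{-2})_+\le2p\sum_{a\sim i}\Gamma_{ai}+o(pn).$$

Combine this with (B.8) and (B.9), and divide by $p^3$. ■

**Lemma B.4.** With probability tending to one, the following holds for every regular candidate and all $a,i$. There are at most $CpnL$ indices $j$ for which $Z_{ij}$ shares a cell with some $Y_{ac}$ such that $c$ has a partner different from $j$.

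PROOF: *Step 1: short lists of labels.* Fix $\tau$, a set $\Lambda$ of at most $2pn$ labels, and a set $I$ of at most $2pn$ indices. For a label $\mu$ and $z\in\Omega$, let $D(\mu,z)$ be the set of $k\in I$ such that $g(z,X_k)$ shares a cell with $\tau(\mu,\lambda)$ for some $\lambda\in\Lambda$.

Put $\nu=nL^{-47}$. Select labels one at a time, by a fixed rule, as long as some $D(\mu,z)$ contains at least $\nu$ indices not covered by earlier selections. Call the resulting list $\Phi(z)$. It has at most $2pn/\nu=2L^{27}$ members. The map $\Phi$ depends on the sample only through $(X_k)_{k\in I}$.

Fix also a label $\mu_0$ and an index $i$, and put

$$T(z)=\bigcup_{\mu\in\Phi(z)}[\tau(\mu_0,\mu)-2r,\ \tau(\mu_0,\mu)+2r].$$

This set has measure at most $8L^{27}r$. There are at most $\exp(C_2pnL)$ choices of $(\tau,\Lambda,I,\mu_0,i)$. For each, condition on the observations in $I\cup\{i\}$, and apply Lemma B.1 with $G=g(X_i,\cdot)$ and $t=2C_2pnL$. Adding the conditioned indices to the count, we find that with probability tending to one, for all choices,

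$$\#\{j:\ Z_{ij}\in T(X_{j'})\text{ for some }j'\ne j\}\le CpnL. \tag{B.10}$$

*Step 2: the lists locate all partners.* Fix a regular candidate, and suppose $c\sim j'$. At least $nL^{-4}$ pairs $(e,k)$ put $Y_{ce}$ and $Z_{j'k}$ in the same cell. Each $e$ and each $k$ occurs in at most $L$ of them. We can therefore select at least $nL^{-5}/2$ of these pairs with distinct $e$ and distinct $k$.

Choose $S$ and $I$ as in Lemma B.3. The selected pairs fall in $S\times I$ independently, and the expected number that do is at least $L^2\nu/2$. By Chernoff's bound, some choice with $|S|,|I|\le2pn$ retains at least $2\nu$ of them for every pair of partners. Fix this choice, and put $\Lambda=\{\lambda_e:e\in S\}$.

For $c\sim j'$ we now have $|D(\lambda_c,X_{j'})|\ge2\nu$. By the stopping rule, at least $\nu$ of these indices are covered by the selected sets. So some $\mu\in\Phi(X_{j'})$ satisfies

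$$|D(\mu,X_{j'})\cap D(\lambda_c,X_{j'})|\ge nL^{-74}/2 .$$

Each $k$ in this intersection yields a pair $(e,e')$ for which $\tau(\mu,\lambda_e)$ and $\tau(\lambda_c,\lambda_{e'})$ lie in the cell of $Z_{j'k}$. By Lemma B.2(b), a pair arises from at most $L$ indices $k$. There are thus more than $\kappa n$ such pairs, and R3 forces $\rho_\tau(\mu,\lambda_c)\le r$.

*Step 3.* Take $\mu_0=\lambda_a$. Suppose that $Z_{ij}$ shares a cell with $Y_{ac}$, and that $c\sim j'$ with $j'\ne j$. By Step 2 and the symmetry of $\tau$, some $\mu\in\Phi(X_{j'})$ has

$$|Z_{ij}-\tau(\lambda_a,\mu)|\le2b+r\le2r.$$

So $j$ is counted in (B.10). ■

PROOF OF LEMMA: Let a regular candidate satisfy $\|W(Y)-W(Z)\|\le\delta_nn$. By Lemma B.2(e), $\|W(Y)\|\le2n$ and $\langle W(Y),W(Z)\rangle=(2+o(1))n^2$. Lemma B.3 gives

$$\sum_{a\sim i}\Gamma_{ai}\ge(1-o(1))n. \tag{B.11}$$

Discard all partnerships $a\sim i$ in which $i$ is exceptional. This removes at most $\kappa nL^9=o(n)$ from the sum, so (B.11) still holds.

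For each $a$, let $\mathcal T_a$ be the set of triples $(c,i,j)$ with $c\ne a$, $j\ne i$ and $a\sim i$, such that $Y_{ac}$ and $Z_{ij}$ share a cell. Since $\langle\phi(t),\phi(t')\rangle$ is at most one, and vanishes unless $t,t'$ share a cell, (B.11) gives $\sum_a|\mathcal T_a|\ge(1-o(1))n^2$.

Let $\mathcal C_a$ be the set of indices $c$ that occur in $\mathcal T_a$. Two different triples with the same $c$ put $Z_{ij}$ and $Z_{i'j'}$ in one cell. There are at most $L^{26}$ choices of the partners $i,i'$. By Lemma B.2(c) and R1, at most $L^{27}\kappa n=o(n)$ triples share their $c$ with another triple. Hence

$$\sum_a|\mathcal C_a|\ge(1-o(1))n^2. \tag{B.12}$$

Because $|\mathcal C_a|\le n$, all but $o(n)$ indices $a$ have a partner.

Call a triple $(c,i,j)$ *stray* if $c$ has a partner other than $j$. By Lemma B.4 and R1, each $\mathcal T_a$ contains at most $L^{13}\cdot CpnL\cdot L=o(n)$ stray triples. Choose $a$ with $|\mathcal C_a|=(1-o(1))n$. Any $c\in\mathcal C_a$ with two partners occurs in a stray triple. It follows that all but $o(n)$ indices $c$ have exactly one partner, which we call $\pi(c)$.

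If $a$ and $c$ each have one partner, the only possible nonstray triple in $\mathcal T_a$ beginning with $c$ is $(c,\pi(a),\pi(c))$. By (B.12), therefore, $Y_{ac}$ and $Z_{\pi(a)\pi(c)}$ share a cell for $(1-o(1))n^2$ pairs $(a,c)$.

Choose $a$ for which this holds for $(1-o(1))n$ values of $c$. If two of these values have the same image under $\pi$, their entries in row $a$ of $Y$ share a cell. By R3, this involves $o(n)$ indices. Thus $\pi$ is injective after $o(n)$ indices are removed, and the restriction extends to a permutation. Finally, a cell has length $2b\le1/(n\log n)$. ■

PROOF OF THEOREM 1: Put $\Delta_{ij}=\phi(Z_{ij}+\xi_{ij})-\phi(Z_{ij})$. By (B.1) and (3.1),

$$E\|\Delta_{ij}\|^2\le CE|\xi_{12}|/b=o(1).$$

Adding an independent error does not increase the total variation of a density, so $\|E(\Delta_{ij}\mid X_i)\|\le2Mb$. Terms from different unordered pairs therefore have expected inner product $O(b^2)$. Hence

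$$E\|W_{\rm obs}-W(Z)\|^2\le o(n^2)+Cn^4b^2=o(n^2).$$

By Lemma B.2(a), the candidate $Y^0$ is eligible in (2.2) and has value $o_P(n)$. So $\|W(\hat Z)-W(Z)\|=o_P(n)$, uniformly over the model. The Lemma completes the proof. ■

PROOF OF THEOREM 2: By conditioning on any auxiliary randomization, we may take the estimator to be deterministic. There are at most $(n^2)^{2M/b_n+2}=\exp\{O(n)\}$ possible histograms, and so at most that many outputs.

Fix an output $Y$ and $\delta>0$. If $\operatorname{agr}(Y,Z)\ge\delta$, there are $a,i$ such that at least $\delta(n-1)$ of the entries $Z_{ij}$ lie within $1/(nL)$ of an entry in row $a$ of $Y$. This confines them to a fixed set of measure at most $2/L$. Given $X_i$, the entries $Z_{ij}$ with $j\ne i$ are independent with density at most $M$. Therefore

$$P\{\operatorname{agr}(Y,Z)\ge\delta\}\le n^22^n(2M/L)^{\delta(n-1)}.$$

The sum of these bounds over all outputs tends to zero. ■

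PROOF OF COROLLARY 1: By Theorem 1, $E\{1-\operatorname{agr}(\hat Z,Z)\}\le e_n$ for some $e_n\to0$. Choose $k_n\le n$ with $k_n\to\infty$ and $k_n^2e_n\to0$. Draw $k_n$ distinct indices uniformly, independently of everything else. Their images under an optimal permutation are again uniform and independent of the sample, so they index independent observations from $P$. The probability that any selected pair disagrees is at most $k_n^2e_n$.

For fixed $k$, the proportion of subtables containing a disagreement tends to zero in probability. The second assertion follows from the uniform continuity of $F$ on compact sets and the law of large numbers for U-statistics. ■

PROOF OF COROLLARY 2: There are countably many closed smooth manifolds up to diffeomorphism. By Appendix A, there are therefore increasing models $\mathcal M_1\subset\mathcal M_2\subset\cdots$ whose union contains every manifold in the statement, up to isometry. Each is a finite union of classes from Section 2.2, and satisfies A1–A3 with $\gamma=1/3$.

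Choose a strictly increasing sequence of positive integers $n_j$ such that the estimator for $\mathcal M_j$ has expected disagreement at most $1/j$, throughout $\mathcal M_j$, when $n\ge n_j$. Use that estimator for $n_j\le n<n_{j+1}$, and draw a random principal subtable of order $\lfloor j^{1/3}\rfloor$.

Fix a manifold. As in Corollary 1, with probability tending to one the off-diagonal entries are within $1/n$ of the distances among that many independent uniform points. Add $3/n$ to each of these entries and set the diagonal to zero. On this event the result is a metric; whenever it is not, output a single point. A growing uniform sample becomes dense in the manifold in probability, which gives the Gromov–Hausdorff convergence. ■
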